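\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\pf}{\noindent{\bf Proof.}\ }

\begin{document}

\title{Identification of Well-Conditioned VARX($d$) Systems from Last Transitions: Upper and Lower Bounds with a Fourth-Root Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear system with $n$ states, $m$ inputs and $d\geq3$ lags is run $N$ times from rest for $T$ steps, and only the last transition of each run is kept. Li's nuclear norm analysis of this scheme gives the operator norm error $\mathcal O(\sqrt{(nd+m)/N})$. This note examines how far that bound can be improved for well-conditioned systems. For these, the squared sub-Gaussian parameter of the recorded vector is at most a constant times the smallest eigenvalue of the regressor covariance. \emph{(i)} For $T=2d$ and rank bound $5\leq r\leq n$, every estimator has worst-case error at least of order $\min\{1,\sqrt{rd/N},(r/N)^{1/4}\}$, even for stable systems with standard Gaussian noise. \emph{(ii)} For every $T>d$ and unknown noise covariance, a polynomial-time estimator has error $\mathcal O((n/N)^{1/4}\log^3d+\sqrt{m/N})$ once this quantity is small. Thus the number of runs need only grow polylogarithmically in $d$. When $T=2d$ and $r$ is proportional to $n$, our results determine the minimax error up to a factor $\log^3d$, and Li's rate is optimal for $N\geq nd^2$.
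\end{abstract}

\section{Introduction}\label{sec1}

High-dimensional system identification asks what can be learned when the regressors outnumber the samples. In a dynamic system this can happen because the state is large or because the memory is long. A vector autoregression with exogenous inputs and $d$ lags, or VARX($d$) model, has $nd+m$ regressors, so even a system with few states may be high-dimensional.

The temporal dependence of the data can be removed by restarting the system $N$ times and keeping one transition from each run \cite{dean,li}. The result is a multivariate regression
\begin{equation}\label{reg}
X=Z\Theta^\ast+W
\end{equation}
with independent rows. Building on \cite{neg}, Li \cite[Corollary 2]{li} bounds the operator norm error of nuclear norm penalized least squares in \eqref{reg}, for every rank $r<n$ and every run length. The last section of \cite{li} carries the conclusions over to VARX($d$) models. With conditioning constants held fixed, the bound then reads $\mathcal O(\sqrt{(nd+m)/N})$, and it requires $N=\Omega(nd+m)$.

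Later work obtains better rates by using more transitions from each run. Tu, Frostig and Soltanolkotabi \cite{tu} treat whole trajectories of first-order systems. For $d$ lags and whole trajectories of length $T$, Y\"uksel, Even and Flammarion \cite{yuk} obtain a squared Frobenius error of order $n^2d/(N(T-d))$, up to logarithms. With one complete transition per run, such a bound is still linear in $d$. A different line of work concerns stationary data. The Toeplitz covariance of a stationary scalar window can be estimated by averaging along diagonals \cite{cai}, and Eldar, Li, Musco and Musco \cite{eldar} prove an operator norm error of order $N^{-1/2}$, up to logarithms. This is the closest earlier result to ours. It does not cover the scheme of \cite{li}, where the system starts from rest, need not be stable, and may be far from stationary when it is recorded.

We show that a polylogarithmic dependence on $d$ survives without stationarity, but at a slower rate in $N$. Suppose that the system is well conditioned in the sense of Definition \ref{class}, that $d\geq3$ and $T=2d$, and that the rank bound $r\geq5$ is proportional to $n$. Then, up to a factor $\log^3d$ and truncation at a constant, the minimax operator norm error is
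\begin{equation}\label{rate}
\sqrt{\frac mN}+\min\left\{\sqrt{\frac{nd}{N}},\ \Big(\frac nN\Big)^{1/4}\right\}.
\end{equation}
The upper bound holds for every $T>d$ and every rank. The lower bound has a version for every $r\geq5$, with $r$ in place of $n$.

The lower bound comes from a stable system with order $r^2d$ perturbation directions that, to first order, leave the law of $d$ consecutive states unchanged. Fourth-root rates are familiar when the Fisher information is singular \cite{rot}. Here it is nonsingular, but the second-order term carries more information until $N$ reaches order $rd^2$.

The upper bound uses the classical fact that a time-invariant system started from rest has a covariance of low displacement rank \cite{kkm}. From fast Toeplitz solvers \cite{mrt,chan} we borrow the idea that such a matrix has hierarchical low-rank structure in the Fourier basis, and from the fast multipole method \cite{gr} we borrow the partition into blocks. Those algorithms are given the matrix. Our contribution is to learn the hierarchy from far fewer samples than its dimension, which is possible because the displacement is positive semidefinite.

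Section \ref{sec2} describes the model. Section \ref{sec3} proves the lower bound and then the upper bound, and Section \ref{sec4} discusses what remains open. A packing lemma is proved in the Appendix.

\textbf{Notations.} We write $\|\cdot\|$ for the operator norm or the Euclidean norm, and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. The transpose is $M^\top$, the conjugate transpose is $M^*$, and $\Id$ is the identity; $\Theta^\ast$ always denotes the true parameter. The semidefinite order is $\preceq$. All projectors are orthogonal. The letters $c,C$ denote positive absolute constants that may change from line to line.

\section{Problem formulation}\label{sec2}

Throughout, $d\geq3$ and $T\geq d+1$. Consider the system
\begin{equation}\label{sys}
x(t)=\sum_{k=1}^dA_kx(t-k)+Bu(t)+w(t)\quad(t\geq1),\qquad x(t)=0\quad(t\leq0),
\end{equation}
with $x(t),w(t)\in\R^n$ and $u(t)\in\R^m$. Up to a shift of indices, this is the VARX($d$) model of \cite{li}. The inputs and the noise are two independent i.i.d.\ sequences, centered and with finite variances. Their laws may be unknown.

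From each of $N$ independent runs we keep the \emph{record} $(z,x(T))$, where
\[
z:=\big(x(T-1),\dots,x(T-d),u(T)\big)\in\R^{nd+m}.
\]
Stacking the records gives \eqref{reg} with $\Theta^\ast:=[A_1,\dots,A_d,B]^\top$. Let $\Sigma$ be the covariance of $z$. A centered vector $y$ is \emph{sub-Gaussian with parameter} $\beta$ if $\Ex e^{\langle v,y\rangle}\leq e^{\beta^2\|v\|^2/2}$ for all $v$.

\begin{definition}\label{class}
(Well-conditioned systems). The class $\mathcal C_r(\kappa)$ consists of the systems \eqref{sys} with $\operatorname{rank}\Theta^\ast\leq r$ for which there are $\beta,\gamma>0$ such that the record is sub-Gaussian with parameter $\beta$, $\Sigma\succeq\gamma\Id$, and $\beta^2/\gamma\leq\kappa$.
\end{definition}

The bound in \cite{li} also depends on the sub-Gaussian parameters and on the smallest eigenvalue of $\Sigma$. We additionally let $\beta$ control the response $x(T)$. Since $(\Theta^\ast)^\top\Sigma\Theta^\ast\preceq\operatorname{Cov}(x(T))\preceq\beta^2\Id$, this gives
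\begin{equation}\label{norm}
\|\Theta^\ast\|\leq\sqrt\kappa.
\end{equation}
Stability is not assumed.

The \emph{minimax error} $\mathcal E_r$ is the infimum of those $\epsilon$ for which some estimator satisfies $\|\widehat\Theta-\Theta^\ast\|\leq\epsilon$ with probability at least $3/4$ for every system in $\mathcal C_r(\kappa)$.

\begin{remark}\label{nuc}
The nuclear norm program of \cite{li} does need order $nd+m$ runs, for every positive penalty. Let $P_Z$ project onto the row space of $Z$. Replacing $\Theta$ by $P_Z\Theta$ preserves the loss, and it strictly reduces the nuclear norm unless $\Theta=P_Z\Theta$. Hence every solution satisfies $\widehat\Theta=P_Z\widehat\Theta$. Suppose that $N\leq nd+m$ and $Z=G\Sigma^{1/2}$ with $G$ standard Gaussian. Then $P_Z\preceq\gamma^{-1}\Sigma^{1/2}P_G\Sigma^{1/2}$, so $\Ex P_Z\preceq\frac{\kappa N}{nd+m}\Id$. Therefore
\[
\Ex\|\widehat\Theta-\Theta^\ast\|^2\geq\Ex\|(\Id-P_Z)\Theta^\ast\|^2\geq\Big(1-\frac{\kappa N}{nd+m}\Big)\|\Theta^\ast\|^2.
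\]
Our estimator does better because it uses the dependence of the law of $Z$ on $\Theta^\ast$.
\end{remark}

\section{Theoretical results}\label{sec3}

We begin with two standard lemmas.

\begin{lemma}\label{conc}
\textup{\cite[Theorem 5.39 and Remark 5.40]{ver}} Let $y_1,\dots,y_N\in\R^p$ be i.i.d.\ and sub-Gaussian with parameter $\beta$ and covariance $\Gamma$. If $t>0$ and $p+t\leq N$, then with probability at least $1-2e^{-t}$,
\[
\Big\|\frac1N\sum_{i=1}^Ny_iy_i^\top-\Gamma\Big\|\leq C\beta^2\sqrt{\frac{p+t}{N}}.
\]
\end{lemma}

\begin{lemma}\label{fano}
\textup{(Fano's inequality, see \cite[Section 15.3]{wai}).} Let $M\geq1$. Consider at least $e^{3M}$ systems whose parameters are at mutual distance at least $2\epsilon$. Suppose that the Kullback--Leibler divergence between the laws of one record under any two of them is at most $M/(2N)$. Then every estimator has error at least $\epsilon$ with probability at least $1/2$ under one of these systems.
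\end{lemma}

\subsection{Nearly Invisible Perturbations and the Lower Bound}

The construction rests on one matrix identity.

\begin{lemma}\label{gadget}
There are $F,E\in\R^{5\times5}$ such that $F$ has spectral radius $1/2$, $E_{51}=1$, and
\begin{equation}\label{ident}
FEF^\top+E(\Id+FF^\top)+FE^\top=0.
\end{equation}
\end{lemma}

\pf Let $e_1,\dots,e_4$ be the standard basis of $\R^4$. Put $f=(-4,10,2,0)^\top$ and
\begin{align*}
p_1&=e_1+2e_2=(1,2,0,0)^\top, & p_2&=-2e_1-f=(2,-10,-2,0)^\top,\\
p_3&=\tfrac52f=(-10,25,5,0)^\top, & p_4&=(25,0,0,1)^\top.
\end{align*}
These vectors form a basis. With $p_5=0$, define the nilpotent matrix $F_0$ by $F_0p_i=p_{i+1}$. For each $i\leq4$, the first entry of $p_{i+1}$ equals the second entry of $p_i$. Hence $F_0^\top e_1=e_2$. Set
\[
F=\begin{bmatrix}F_0&0\\0&1/2\end{bmatrix},\qquad E=\begin{bmatrix}0&f\\e_1^\top&0\end{bmatrix}.
\]
The diagonal blocks on the left of \eqref{ident} vanish. The upper right block is
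\[
\tfrac12F_0f+\tfrac54f+F_0e_1=-\tfrac12F_0p_2+\tfrac12p_3=0.
\]
The transpose of the lower left block is
\[
\tfrac12F_0e_1+e_1+F_0F_0^\top e_1+\tfrac12f=\tfrac12F_0p_1-\tfrac12p_2=0.
\]
This proves \eqref{ident}. \qed

\begin{lemma}\label{pack}
For all integers $q,s\geq1$ there is a set of at least $e^{3q^2s}$ sequences $b=(b_1,\dots,b_s)$ of real $q\times q$ matrices such that, for distinct members $b,b'$,
\[
\sup_{|\zeta|=1}\Big\|\sum_{k=1}^sb_k\zeta^k\Big\|\leq1,\qquad\sum_{k=1}^s\|b_k-b_k'\|_{\mathrm F}^2\geq cq.
\]
\end{lemma}

\pf See Appendix \ref{app}. \qed

\medskip
Write $\mathcal A(\zeta):=\Id-\sum_{k=1}^dA_k\zeta^k$. The system is stable if $\mathcal A$ is invertible on the closed unit disc.

\begin{theorem}\label{lower}
There are absolute constants $c,\kappa_0$ with the following property. Let $5\leq r\leq n$ and $\tau:=1+|T-2d|$. For every estimator there is a system in $\mathcal C_r(\kappa_0)$ for which, with probability at least $1/2$,
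\[
\|\widehat\Theta-\Theta^\ast\|\geq c\min\left\{1,\ \sqrt{\frac{n+m}{N}}+\min\Big\{\sqrt{\frac{rd}{\tau N}},\ \Big(\frac rN\Big)^{1/4}\Big\}\right\}.
\]
This system has standard Gaussian inputs and noise. It is stable, with $\|\mathcal A(\zeta)\|\leq\kappa_0$ and $\|\mathcal A(\zeta)^{-1}\|\leq\kappa_0$ for $|\zeta|\leq1$.
\end{theorem}

\pf It suffices to prove the bound for each of the two summands. We begin with the second.

\emph{The family.} Let $q=\lfloor r/5\rfloor$ and $s=\lfloor(d-1)/2\rfloor\geq d/4$. Take $B=0$, and let the last $n-5q$ state coordinates be pure noise. These coordinates and the inputs are independent of the others and have a fixed law, so we omit them. Extend each $b$ from Lemma \ref{pack} by $b_{d-k}:=b_k^\top$ for $1\leq k\leq s$, and by $b_{d/2}:=0$ if $d$ is even. Define
\[
A_d=F\otimes\Id_q,\qquad A_k=\varepsilon E\otimes b_k\quad(1\leq k\leq d-1).
\]
The parameter has rank at most $5q\leq r$. By \eqref{ident} and $b_{d-k}^\top=b_k$,
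\begin{equation}\label{cancel}
A_dA_kA_d^\top+A_k(\Id+A_dA_d^\top)+A_dA_{d-k}^\top=0\qquad(1\leq k\leq d-1).
\end{equation}
Since $E_{51}=1$, the transposed difference of two parameters contains the submatrix $\varepsilon[b_1-b_1',\dots,b_s-b_s']$. This submatrix has $q$ rows and squared Frobenius norm at least $cq\varepsilon^2$. So the parameters are $c\varepsilon$-separated in operator norm.

\emph{Stability and conditioning.} On the closed unit disc, $\Id-F\zeta^d$ and its inverse are bounded by an absolute constant. By Lemma \ref{pack} and the maximum principle, $\|\sum_{k<d}A_k\zeta^k\|\leq2\varepsilon\|E\|$ there. Thus $\mathcal A$ and $\mathcal A^{-1}$ are bounded by $C$ on the disc whenever $\varepsilon\leq c$.

Consider the trajectory on the times $1,\dots,\max\{T,2d\}$. Let $\mathbf A_0$ and $\mathbf E$ be the block lower triangular Toeplitz matrices formed from lag $d$ and from the lags $1,\dots,d-1$, respectively. The covariance of the trajectory is
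\[
\Phi_b=(\Id-\mathbf A_0-\mathbf E)^{-1}(\Id-\mathbf A_0-\mathbf E)^{-\top}.
\]
The norm of a block Toeplitz matrix is at most the supremum norm of its symbol. Hence $\|\mathbf E\|\leq C\varepsilon$ and $c\,\Id\preceq\Phi_b\preceq C\,\Id$. In particular, the family lies in $\mathcal C_r(\kappa_0)$ for an absolute $\kappa_0$.

\emph{The first-order term.} Put $H=(\Id-\mathbf A_0)^{-1}$ and $\Phi=HH^\top$. The Neumann series gives
\begin{equation}\label{expand}
\Phi_b=\Phi+\Delta_b+R_b,\qquad\Delta_b=H\mathbf E\Phi+(H\mathbf E\Phi)^\top,\qquad\|\Delta_b\|\leq C\varepsilon,\quad\|R_b\|\leq C\varepsilon^2.
\end{equation}
We claim that the principal submatrix of $\Delta_b$ on the times $d+1,\dots,2d$ is zero. Since $H$ and $\mathbf E$ are lower triangular, we may truncate all matrices to the times $1,\dots,2d$. Split these times into two halves and put $\mathbf F=\Id_d\otimes A_d$. Then
\[
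H=\begin{bmatrix}\Id&0\\\mathbf F&\Id\end{bmatrix},\qquad
\mathbf E=\begin{bmatrix}E^-&0\\E^+&E^-\end{bmatrix},\qquad
\Phi=\begin{bmatrix}\Id&\mathbf F^\top\\\mathbf F&\Id+\mathbf F\mathbf F^\top\end{bmatrix}.
\]
Here $E^-_{ij}=A_{i-j}$ for $i>j$ and $E^+_{ij}=A_{d+i-j}$ for $i<j$, and all other blocks of $E^\pm$ vanish. The lower right block of $H\mathbf E\Phi$ is
\[
\mathbf FE^-\mathbf F^\top+E^-(\Id+\mathbf F\mathbf F^\top)+E^+\mathbf F^\top.
\]
Add its transpose. The diagonal blocks of the sum are zero, and its $(i,j)$ block with $i-j=k>0$ is the left side of \eqref{cancel}. The claim follows by symmetry.

\emph{The divergence.} Let $\Gamma_b$ be the restriction of $\Phi_b$ to the recorded times $T-d,\dots,T$. At most $\tau$ of these times lie outside $\{d+1,\dots,2d\}$. By the claim, the restriction of $\Delta_b$ has rank at most $10q\tau$. The restriction of $R_b$ has size $5q(d+1)$. Thus \eqref{expand} gives
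\[
\|\Gamma_b-\Gamma_{b'}\|_{\mathrm F}^2\leq Cq(\tau\varepsilon^2+d\varepsilon^4).
\]
The two divergences between the centered Gaussian laws with covariances $\Gamma_b$ and $\Gamma_{b'}$ have the sum
\[
\tfrac12\operatorname{tr}\big[\Gamma_b^{-1}(\Gamma_b-\Gamma_{b'})\Gamma_{b'}^{-1}(\Gamma_b-\Gamma_{b'})\big]\leq Cq(\tau\varepsilon^2+d\varepsilon^4).
\]
This is at most $q^2s/(2N)$ for $\varepsilon=c\min\{1,\sqrt{qd/(\tau N)},(q/N)^{1/4}\}$. Lemma \ref{fano} with $M=q^2s$ proves the bound for the second summand.

\emph{The first summand.} Let $k=\max\{n-1,m\}\geq4$. Put $\xi(t)=u(t)$ if $k=m$, and $\xi(t)=(x_2(t-d),\dots,x_n(t-d))$ otherwise. For a unit vector $v\in\R^k$ and $\varepsilon\leq1$, consider the rank-one system
\[
x_1(t)=\varepsilon v^\top\xi(t)+w_1(t),\qquad x_i(t)=w_i(t)\quad(i\geq2).
\]
The coordinates of $z$ are independent Gaussians whose variances lie in $[1,2]$ and do not depend on $v$. Also $\mathcal A(\zeta)^{-1}=\Id+A_d\zeta^d$, so the system has the required properties. The divergence between two such systems is $\varepsilon^2\|v-v'\|^2/2\leq2\varepsilon^2$. The unit sphere contains $e^{3k}$ points at mutual distance at least $c$. Lemma \ref{fano} with $M=k$ and $\varepsilon=\min\{1,\frac12\sqrt{k/N}\}$ completes the proof. \qed

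\subsection{Positive Displacement and Error Bounds}

We now estimate the covariance of the recorded states. Its relevant structure is the following.

\begin{definition}\label{disp}
(Positive displacement condition). A covariance $\Gamma=(\Gamma_{ij})_{i,j=0}^d$ with $n\times n$ blocks satisfies the \emph{positive displacement condition} if $(\Gamma_{ij}-\Gamma_{i-1,j-1})_{i,j=1}^d$ is positive semidefinite and has rank at most $n$.
\end{definition}

\begin{proposition}\label{rest}
For every system \eqref{sys}, the covariance of $(x(T-d),\dots,x(T))$ satisfies the positive displacement condition.
\end{proposition}

\pf This is the classical computation behind \cite{kkm}. Let $\Lambda$ be the covariance of $v(t):=Bu(t)+w(t)$, and write $x(t)=\sum_{j=1}^tH_{t-j}v(j)$, where $(H_j)$ is the impulse response. Then
\[
\Ex\,x(t)x(t')^\top-\Ex\,x(t-1)x(t'-1)^\top=H_{t-1}\Lambda H_{t'-1}^\top.
\]
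These blocks form a positive semidefinite matrix of rank at most $n$. \qed

\medskip
Put $D=d+1$ and $L=\lfloor\log_2D\rfloor$. Let $U$ be the cyclic block shift on $\mathbb C^{nD}$, given by $(Uy)_i=y_{i-1\bmod D}$, and define $\nabla(M):=M-UMU^*$. Let $a\in\R^{nD\times n}$ embed $\R^n$ as block $0$. Under the positive displacement condition there are $h,g\in\R^{nD\times n}$ such that
\begin{equation}\label{gen}
G:=\nabla(\Gamma)=hh^*+ga^*+ag^*,\qquad a^*h=0.
\end{equation}
Indeed, $hh^*$ accounts for the blocks with $i,j\geq1$, and $g$ accounts for block row and block column $0$.

For $0\leq l\leq L$, divide the unit circle into the $2^l$ \emph{arcs} $\{e^{2\pi\mathrm i\theta}:k2^{-l}\leq\theta<(k+1)2^{-l}\}$ of level $l$. For such an arc $I$, write $|I|=2^{-l}$. The arcs form a binary tree whose leaves have level $L$. Let $\Pi_I$ be the spectral projector of $U$ for $I$, and let $\mu_I$ be the fraction of the $D$th roots of unity that lie in $I$. Then $|I|/2\leq\mu_I\leq2|I|$ and $a^*\Pi_Ia=\mu_I\Id$. Define
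\[
a_I:=\Pi_Ia,\qquad Q_I:=\Pi_I-a_Ia_I^*/\mu_I.
\]
The matrix $Q_I$ is a projector, and $Q_Ia=0$. For a leaf, $\operatorname{rank}\Pi_I\leq2n$ and $\operatorname{rank}Q_I\leq n$. If $I$ has children $I',I''$, then $a_I=a_{I'}+a_{I''}$. Consequently $\Psi_I:=Q_I-Q_{I'}-Q_{I''}$ is a projector of rank $n$, orthogonal to $Q_{I'}$ and $Q_{I''}$.

Two arcs of the same level are \emph{neighbors} if they are equal or adjacent on the circle. They are \emph{partners} if they are not neighbors but their parents are. Partners have level at least $2$ and are two or three positions apart. Every arc has at most three neighbors and at most three partners. Two leaves that are not neighbors have partner ancestors at exactly one level. Hence, with sums over ordered pairs,
\begin{equation}\label{part}
M=\sum_{\text{neighboring leaves }I,J}\Pi_IM\Pi_J+\sum_{\text{partners }I,J}\Pi_IM\Pi_J.
\end{equation}

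\begin{lemma}\label{local}
\textup{(a)} Let $J=I$, or let $J$ be a partner of $I$. Let $P\preceq\Pi_I$ and $P'\preceq\Pi_J$ be projectors, and let $\Pi$ project onto the sum of the ranges of $P,U^*P,P',U^*P'$. Then for every $M$,
\[
\|P\nabla(M)P'\|\leq8\pi|I|\,\|\Pi M\Pi\|.
\]
\textup{(b)} If $I,J$ are partners and $M=\Pi_IM\Pi_J$, then $\|\nabla(M)\|\geq|I|\,\|M\|$. In particular, $\nabla$ is a bijection on the space of such matrices.
\end{lemma}

\pf Let $\zeta$ be the midpoint of $I$ and put $\widetilde U=\bar\zeta U$. Then
\[
\nabla(M)=(\Id-\widetilde U)M+\widetilde UM(\Id-\widetilde U^*).
\]
After multiplying by $P$ on the left and $P'$ on the right, we may replace $M$ by $\Pi M\Pi$. Since $\|P(\Id-\widetilde U)\|\leq\pi|I|$ and $\|(\Id-\widetilde U^*)P'\|\leq7\pi|I|$, we obtain (a).

For (b), write $\nabla(M)U=M(U-\zeta\Id)-(U-\zeta\Id)M$. The angular distance from $\zeta$ is at most $\pi|I|$ on $I$ and at least $3\pi|I|$ on $J$. As $|I|\leq1/4$,
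\[
\|\nabla(M)\|\geq\Big(2\sin\frac{3\pi|I|}2-2\sin\frac{\pi|I|}2\Big)\|M\|=4\cos(\pi|I|)\sin\frac{\pi|I|}{2}\,\|M\|\geq|I|\,\|M\|.
\]
The space is invariant under $\nabla$ because $U$ commutes with $\Pi_I$ and $\Pi_J$. \qed

\medskip
We can now define the estimator. Split the samples into $L+1$ batches of size $N_0=\lfloor N/(L+1)\rfloor$. Let $S_0,\dots,S_L$ be their sample second-moment matrices, and put $G_l=\nabla(S_l)$.

\begin{enumerate}
\item For each leaf set $V_I=Q_I$. Then, for $l=L-1,\dots,0$ and each arc $I$ of level $l$ with children $I',I''$, set
\[
Y_I=V_{I'}+V_{I''}+\Psi_I.
\]
Compress $G_l$ to the range of $Y_I$, and take orthonormal eigenvectors for its $n$ largest eigenvalues. Let $V_I$ project onto the span of these vectors and the $n$ columns of $Y_IG_la_I$.
\item Put $P_I=V_I+\Pi_I-Q_I$. For partners $I,J$, let $\widehat\Gamma_{IJ}=\Pi_I\widehat\Gamma_{IJ}\Pi_J$ be the solution of
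\[
\nabla(\widehat\Gamma_{IJ})=P_IG_LP_J.
\]
For neighboring leaves put $\widehat\Gamma_{IJ}=\Pi_IS_L\Pi_J$. Let $\widehat\Gamma$ be the real part of the sum of all these blocks.
\end{enumerate}

By induction, $V_I\preceq Y_I\preceq Q_I$ are projectors, with $\operatorname{rank}V_I\leq2n$ and $n\leq\operatorname{rank}Y_I\leq5n$. So each estimation step takes place in dimension $\mathcal O(n)$. In the Fourier basis, the equation in step 2 is solved by entrywise division. The procedure runs in polynomial time and has no tuning parameter.

\begin{theorem}\label{cov}
Let $y\in\R^{nD}$ be sub-Gaussian with parameter $\beta$, and suppose that its covariance $\Gamma$ satisfies the positive displacement condition. Let $0<\delta<1/2$ and $\nu:=n+\log(D/\delta)$. From $N\geq CL\nu$ independent copies of $y$, with probability at least $1-\delta$,
\[
\|\widehat\Gamma-\Gamma\|\leq C\beta^2L^{11/4}\Big(\frac\nu N\Big)^{1/4}.
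\]
\end{theorem}

\pf By scaling we may take $\beta=1$, so that $\|\Gamma\|\leq1$.

\emph{Sampling errors.} For a non-leaf $I$ of level $l$, put $\widetilde Y_I=Y_I+\Pi_I-Q_I$. This projector has rank at most $6n$ and is independent of $S_l$. Each $P_I$ has rank at most $3n$ and is independent of $S_L$. For these projectors, the range of $\Pi$ in Lemma \ref{local}(a) lies in the complexification of a real subspace of dimension at most $48n$.

Condition on the projectors and apply Lemma \ref{conc} in that subspace. Apply it also to the subspace of each pair of neighboring leaves. There are at most $CD$ events in all. By a union bound, with probability at least $1-\delta$ the following hold for $\eta:=C\sqrt{\nu/N_0}\leq1$:
\begin{align}
\|\widetilde Y_I(G_l-G)\widetilde Y_I\|&\leq\eta|I|&&\text{for non-leaves $I$ of level $l$},\label{e1}\\
\|P_I(G_L-G)P_J\|&\leq\eta|I|&&\text{for partners $I,J$},\label{e2}\\
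\|\Pi_I(S_L-\Gamma)\Pi_J\|&\leq\eta&&\text{for neighboring leaves $I,J$}.\label{e3}
\end{align}
The rest of the proof is deterministic.

\emph{The size of $h$ on an arc.} By \eqref{gen} and $Q_Ia=0$, we have $Q_IGQ_I=Q_Ihh^*Q_I$. Lemma \ref{local}(a) then gives $\|Q_Ih\|^2\leq8\pi|I|$. Put $\bar h_I=a_I^*h/\mu_I$, so that $\Pi_Ih=Q_Ih+a_I\bar h_I$. At the root, $\bar h_I=0$. If $I'$ is a child of $I$, then
\[
\bar h_{I'}-\bar h_I=a_{I'}^*Q_Ih/\mu_{I'},
\]
which has norm at most $\|Q_Ih\|/\sqrt{\mu_{I'}}\leq C$. Hence, for every arc,
\begin{equation}\label{size}
\|\bar h_I\|\leq CL,\qquad\|\Pi_Ih\|\leq CL\sqrt{|I|}.
\end{equation}

\emph{The part discarded at one arc.} For a non-leaf $I$ of level $l$, let $R_I=Y_I-V_I$. The matrix $Y_IGY_I=Y_Ihh^*Y_I$ has rank at most $n$. By \eqref{e1} and Weyl's inequality, all but the $n$ largest eigenvalues of the compression of $G_l$ are at most $\eta|I|$. A unit vector $v$ in the range of $R_I$ is orthogonal to the selected eigenvectors. So $v^*G_lv\leq\eta|I|$, and $\|h^*v\|^2=v^*Gv\leq2\eta|I|$. Thus
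\begin{equation}\label{dh}
\|R_Ih\|^2\leq2\eta|I|.
\end{equation}
Next, $R_IG_la_I=0$ by construction, so \eqref{e1} gives $\|R_IGa_I\|\leq\eta|I|\sqrt{\mu_I}$. By \eqref{gen},
\[
R_IGa_I=\mu_I\big(R_Ih\,\bar h_I^*+R_Ig\big).
\]
Together with \eqref{size}, \eqref{dh} and $\eta\leq1$, this yields
\begin{equation}\label{dg}
\|R_Ig\|\leq\frac{\eta|I|}{\sqrt{\mu_I}}+\|R_Ih\|\,\|\bar h_I\|\leq CL\sqrt{\eta|I|}.
\end{equation}

\emph{Accumulation along the tree.} We have $Q_I-V_I=R_I+(Q_{I'}-V_{I'})+(Q_{I''}-V_{I''})$. Therefore
\[
\Pi_I-P_I=Q_I-V_I=\sum_KR_K,
\]
where $K$ runs over the non-leaf arcs contained in $I$. These arcs satisfy $\sum_K|K|\leq L|I|$. Since all the matrices in the last display are projectors, \eqref{dh} and \eqref{dg} give
\[
\|(\Pi_I-P_I)h\|^2\leq\sum_K\|R_Kh\|^2\leq2L\eta|I|,\qquad\|(\Pi_I-P_I)g\|^2\leq CL^3\eta|I|.
\]
Moreover $(\Pi_I-P_I)a=0$. So for partners $I,J$, by \eqref{gen} and \eqref{size},
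\begin{equation}\label{bias}
\|(\Pi_I-P_I)G\Pi_J\|\leq\|(\Pi_I-P_I)h\|\,\|\Pi_Jh\|+\|(\Pi_I-P_I)g\|\sqrt{\mu_J}\leq CL^{3/2}\sqrt\eta\,|I|.
\end{equation}

\emph{Assembling the blocks.} For partners $I,J$,
\[
\nabla(\widehat\Gamma_{IJ}-\Pi_I\Gamma\Pi_J)=P_I(G_L-G)P_J-(\Pi_I-P_I)G\Pi_J-P_IG(\Pi_J-P_J).
\]
The three terms are bounded by \eqref{e2}, by \eqref{bias}, and by the adjoint of \eqref{bias} with $I$ and $J$ exchanged. Lemma \ref{local}(b) now gives
\[
\|\widehat\Gamma_{IJ}-\Pi_I\Gamma\Pi_J\|\leq CL^{3/2}\sqrt\eta.
\]
At a fixed level, these errors form a block matrix with at most three nonzero blocks in each block row and column. Its norm is at most three times the largest block norm. The same holds for neighboring leaves, where \eqref{e3} applies. Summing over the levels in \eqref{part} and taking real parts gives $\|\widehat\Gamma-\Gamma\|\leq CL^{5/2}\sqrt\eta$. Finally, $\sqrt\eta\leq C(L\nu/N)^{1/4}$. \qed

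\begin{remark}
The square root of $\eta$ enters only through \eqref{dh}. If $\Gamma$ is block Toeplitz, then $h=0$ and \eqref{dg} improves to $\|R_Ig\|\leq C\eta\sqrt{|I|}$. The same estimator then has error $C\beta^2L^2\sqrt{\nu/N}$, in agreement with the stationary rate of \cite{eldar} up to logarithms.
\end{remark}

We return to the system \eqref{sys} and apply Theorem \ref{cov} to $y=(x(T-d),\dots,x(T))$. Let $\Gamma_-$ be the covariance of the first $d$ blocks of $y$, and put $\Gamma_+=[\Gamma_{d0},\dots,\Gamma_{d,d-1}]$. Then $A:=[A_d,\dots,A_1]=\Gamma_+\Gamma_-^{-1}$. We estimate it by $\widehat A=\widehat\Gamma_+\widehat\Gamma_-^{-1}$. We estimate $B$ by the least squares regression of $x(T)$ on $u(T)$ alone. If a required inverse does not exist, the estimate is zero.

\begin{corollary}\label{upper}
Let the system belong to $\mathcal C_n(\kappa)$, with any $T\geq d+1$. With $\delta$ and $\nu$ as in Theorem \ref{cov}, put
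\[
\rho:=L^{11/4}\Big(\frac\nu N\Big)^{1/4}+\sqrt{\frac mN}.
\]
If $\kappa\rho\leq c$, then the above estimator satisfies $\|\widehat\Theta-\Theta^\ast\|\leq C\kappa^{3/2}\rho$ with probability at least $1-2\delta$.
\end{corollary}

\pf As $\kappa\geq1$, the condition $\kappa\rho\leq c$ implies the sample size conditions of Theorem \ref{cov} and Lemma \ref{conc}. By Proposition \ref{rest} and Theorem \ref{cov}, $\|\widehat\Gamma-\Gamma\|\leq C\beta^2\rho\leq\gamma/2$ with probability at least $1-\delta$. On this event $\|\widehat\Gamma_-^{-1}\|\leq2/\gamma$. The identity
\begin{equation}\label{plug}
\widehat A-A=\big[(\widehat\Gamma_+-\Gamma_+)-A(\widehat\Gamma_--\Gamma_-)\big]\widehat\Gamma_-^{-1}
\end{equation}
and \eqref{norm} give $\|\widehat A-A\|\leq C\kappa^{3/2}\rho$.

The input $u(T)$ is independent of $x(T)-Bu(T)$, so $B=\Ex[x(T)u(T)^\top]\operatorname{Cov}(u(T))^{-1}$. By Lemma \ref{conc}, the sample covariance of $(u(T),x(T))$ has error at most $C\beta^2\sqrt{(m+\nu)/N}\leq C\beta^2\rho$ with probability at least $1-\delta$. The same identity gives $\|\widehat B-B\|\leq C\kappa^{3/2}\rho$. \qed

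\medskip
Combining the two subsections gives the minimax statement.

\begin{corollary}\label{minimax}
Let $\kappa\geq\kappa_0$, $5\leq r\leq n$ and $T=2d$. Define
\[
\phi_r:=\min\left\{1,\ \sqrt{\frac{n+m}N}+\min\Big\{\sqrt{\frac{rd}N},\ \Big(\frac rN\Big)^{1/4}\Big\}\right\}.
\]
Then
\[
c\,\phi_r\leq\mathcal E_r\leq C\kappa^{3/2}(\log d)^3\,\phi_n.
\]
The upper bound also holds for every other $T\geq d+1$.
\end{corollary}

\pf The lower bound is Theorem \ref{lower} with $\tau=1$. For the upper bound, the zero estimator has error at most $\sqrt\kappa$ by \eqref{norm}. Use it when $\kappa\rho>c$, and otherwise use Corollary \ref{upper} with $\delta=1/8$. Since $\nu\leq CnL$, this gives
\[
\mathcal E_r\leq C\kappa^{3/2}\big(L^3(n/N)^{1/4}+\sqrt{m/N}\big).
\]
Next, apply Lemma \ref{conc} to the whole record and use the identity \eqref{plug} for ordinary least squares. In the same way we obtain
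\begin{equation}\label{ols}
\mathcal E_r\leq C\kappa^{3/2}\sqrt{(nd+m)/N}.
\end{equation}
The smallest of these two bounds and $\sqrt\kappa$ gives the claim. \qed

\begin{remark}
We have $\phi_r\geq\sqrt{r/n}\,\phi_n$. So for fixed $\kappa\geq\kappa_0$, $T=2d$ and $r\geq5$ proportional to $n$, Corollary \ref{minimax} gives \eqref{rate}. In this setting, the number of runs needed for a small error $\epsilon$ is
\[
\frac m{\epsilon^2}+n\min\Big\{\frac d{\epsilon^2},\frac1{\epsilon^4}\Big\},
\]
up to powers of $\log d$. If in addition $N\geq\max\{nd^2,m\}$, then Theorem \ref{lower} and \eqref{ols} match without logarithms. In that range the rate $\sqrt{(nd+m)/N}$ of \cite{li} cannot be improved.
\end{remark}

\section{Discussions}\label{sec4}

Treating a VARX($d$) model as a generic regression leaves the dynamics inside the regressor unused. For well-conditioned systems, using them reduces the number of runs needed at a fixed accuracy from order $nd+m$ to $n\,\mathrm{polylog}(d)+\mathcal O(m)$, at every run length. By Remark \ref{nuc}, no choice of penalty lets the nuclear norm program achieve this. Theorem \ref{lower} limits the improvement: a bound that holds at every run length and is polylogarithmic in $d$ cannot decay with an exponent of $N$ larger than $1/4$.

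Several questions remain. For $r$ much smaller than $n$, our bounds differ by a factor of up to $\sqrt{n/r}$ in addition to the logarithms, so the exact role of a small rank is not settled. The fourth-root lower bound is proved only for $T$ near $2d$, namely for $1+|T-2d|\leq d\sqrt{r/N}$ with $N\geq r$, and other run lengths may allow faster rates. Finally, we have not optimized the powers of $\log d$ and $\kappa$, and $\kappa$ can grow quickly with $T$ when the system is unstable.

\appendix
\section{Proof of Lemma \ref{pack}}\label{app}

The proof is a volume argument of the kind introduced by Kashin for bounded trigonometric polynomials. We use \v Sid\'ak's inequality \cite{sidak}: for centered jointly Gaussian variables $\xi_i$,
\[
\mathbb P\big[|\xi_i|\leq t\text{ for all }i\big]\geq\prod_i\mathbb P\big[|\xi_i|\leq t\big].
\]

Let $b_1,\dots,b_s$ have independent standard Gaussian entries, and put $b(\zeta)=\sum_kb_k\zeta^k$. Take a $1/4$-net of the unit sphere of $\R^q$ with at most $9^q$ points. Consider the real and imaginary parts of $v^\top b(\zeta)v'$, where $v,v'$ lie in the net and $\zeta^{8s}=1$. These are at most $16s\cdot81^q$ centered jointly Gaussian variables, each of variance at most $s$. All of them are at most $5\sqrt{qs}$ in absolute value with probability at least
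\[
\big(1-2e^{-25q/2}\big)^{16s\cdot81^q}\geq e^{-s}.
\]
On this event, $\|b(\zeta)\|\leq20\sqrt{qs}$ whenever $\zeta^{8s}=1$. By Bernstein's inequality for polynomials of degree $s$, the supremum over the circle is at most $(1-\pi/8)^{-1}\leq2$ times the maximum over these points. Hence the set
\[
\mathcal K:=\Big\{b:\ \sup_{|\zeta|=1}\|b(\zeta)\|\leq40\sqrt{qs}\Big\}\subset\R^M,\qquad M:=q^2s,
\]
has Gaussian measure at least $e^{-s}\geq e^{-M}$.

The unit ball of $\R^M$ has volume at most $(2\pi e/M)^{M/2}$, and the Gaussian density is at most $(2\pi)^{-M/2}$. So every ball of radius $e^{-5}\sqrt M$ has Gaussian measure at most $e^{-4M}$. The balls of this radius around a maximal $e^{-5}\sqrt M$-separated subset of $\mathcal K$ cover $\mathcal K$. That subset therefore has at least $e^{3M}$ elements. Dividing them by $40\sqrt{qs}$ proves the lemma. \qed

\end{document}
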